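\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\def\mb{\mathbf}
\def\mc{\mathcal}
\newcommand{\pos}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{#1}\ }

\begin{document}
\begin{frontmatter}

\title{Universal Linear Convergence of Laplacian-Gradient Resource Allocation: One Bit Suffices, but No Monotone Schedule Does}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Doostmohammadian and Pequito proposed Laplacian dynamics for resource allocation in which each agent broadcasts the sign of its gradient. We study how far such dynamics can be improved when both the quantizer and the step-size follow a schedule fixed in advance. The agents are synchronous, compute exactly, start from a feasible point, and store only a scalar allocation and the iteration counter. The costs are smooth and strongly convex. The networks are $B$-connected weight-balanced digraphs whose weights are bounded above and away from zero.

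First, we construct \emph{one} sequence of single-bit quantizers and step-sizes that converges linearly to the exact optimizer on \emph{every} such instance and meets the demand at every iteration. It uses no information about the network size, $B$, the weights, the curvature or the initial error. Its time constant is bounded by a polynomial, of high degree, in the instance parameters.

Second, no predetermined sequence of monotone nonlinearities has this property, even with real-valued messages. Two agents with quadratic costs and a link of varying weight suffice to show this.

Third, when bounds on the parameters are known, a faster single-bit schedule reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, with a nearly cubic dependence on the network size. The order in $\varepsilon$ is optimal among single-bit schedules, whereas schedules of threshold quantizers need $\Omega(1/\varepsilon)$ iterations.
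\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec_intro}

In distributed resource allocation, agents divide a fixed demand so as to minimize the sum of their costs. Laplacian-gradient methods~\cite{xiao,cherukuri} suit this task because every iterate meets the demand and the allocation is the only state variable. Doostmohammadian and Pequito~\cite{dp} retain both features while reducing each message to the sign of the local gradient. They state an $O(1/\varepsilon^2)$ iteration bound for a step-size chosen from the problem constants, and leave convergence under diminishing step-sizes open.

Their theorem allows the iterates to stop at any point where all gradient signs agree, and such a point can be far from optimal. For example, take two agents with cost $x^2/2+2x$, demand $0$ and allocations $(1,-1)$. Both gradients are positive, so the agents never move, whatever the step-sizes. Exact convergence therefore requires the quantizer to change with time.

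Static quantizers generally lead only to a neighborhood of the solution~\cite{frasca,noot}. Linear convergence with finitely many bits is usually obtained by encoding differences from a stored estimate, both in consensus~\cite{carli,lfxz,lixie} and in optimization~\cite{magnusson,michelusi}. Such schemes keep encoder and decoder states, and their guarantees require parameters matched to the instance. Modulo quantization~\cite{moniqua} needs no extra memory and works with one bit, but correct decoding requires an a priori bound on the disagreement. The parameter-free linearly convergent method of~\cite{kuruzov} uses real-valued messages and line searches. Recent one-bit algorithms for anonymous dynamic networks~\cite{blanc,cdm} compute functions of discrete inputs using working memory.

The closest result in aim is Olshevsky's averaging protocol~\cite{olshevsky}, which needs no global knowledge of the network. It sends a separate ternary message to each neighbor, stores estimates for each neighbor, and takes time polynomial in $1/\varepsilon$ on undirected graphs with a recurring connected core. Remarks~2.6 and~2.7 of~\cite{olshevsky} ask about general $B$-connected graphs and about the necessity of the extra storage.

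This paper asks the following question: \emph{can the update of~\cite{dp}, with one bit and no added memory, converge linearly on all instances without being tuned to any of them?} The results below hold in the synchronous, exact-arithmetic model of Section~\ref{sec_def}, with smooth strongly convex costs and $B$-connected balanced digraphs with bounded weights.

\begin{enumerate}
\item \textbf{A universal single-bit schedule.}
One deterministic schedule converges linearly on every instance (Theorem~\ref{thm_univ}). If $N$ bounds the instance parameters, it reaches accuracy $\varepsilon$ in $O(N^{18}(N+\log(1/\varepsilon)))$ iterations. Averaging is the case $f_i(x)=x^2/2$. There the theorem improves the dependence on $\varepsilon$ in~\cite{olshevsky} from polynomial to logarithmic, covers $B$-connected graphs, and removes the per-neighbor storage.

\item \textbf{A barrier for monotone schedules.}
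No schedule of nondecreasing maps converges linearly on all instances (Theorem~\ref{thm_mono}). This covers exact gradients, uniform and logarithmic quantizers, saturations and power maps, with arbitrary predetermined step-sizes, shifts and rescalings.

\item \textbf{Optimal accuracy dependence with known parameters.}
A tuned single-bit schedule needs $O(\log(1/\varepsilon))$ iterations with a much smaller polynomial factor (Theorem~\ref{thm_tuned}). Every single-bit schedule needs $\Omega(\log(1/\varepsilon))$ iterations in the worst case, and threshold schedules need $\Omega(1/\varepsilon)$ (Proposition~\ref{prop_bits}).
\end{enumerate}

Three ingredients have precedents. Periodic quantizers appear in~\cite{moniqua}. Cycling a common threshold to balance loads in $O(n^3)$ rounds appears in~\cite{cdm}, and Lemma~\ref{lem_sweep} is a variant for weighted digraphs and nonlinear gradients. Interleaving all guesses of the parameters follows Levin's universal search~\cite{levin}. The main new ingredient is an \emph{arbiter} (Lemma~\ref{lem_arb}). In a fixed number of iterations, and with arbitrarily small movements, it makes agents with nearby gradients agree exactly on their next bit. A wrong guess can then take a very large step without moving anyone.

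\paragraph{Outline}
Section~\ref{sec_def} defines the model. Section~\ref{sec_alg} constructs the schedules and Section~\ref{sec_conv} analyzes them. Section~\ref{sec_lower} proves the lower bounds, and Section~\ref{sec_conc} discusses limitations.

\paragraph{Notation}
We write $[z]_+=\max\{z,0\}$, $\mathbb I_A$ for the indicator of $A\subseteq\mathbb R$, and $|A|$ for Lebesgue measure. Scalar maps act on vectors entrywise.

\section{Problem Formulation}\label{sec_def}

A network of $n\ge2$ agents must solve
\begin{equation}\label{eq_problem}
\min_{\mb x\in\mathbb R^n}\ F(\mb x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad \sum_{i=1}^n x_i=b,
\end{equation}
starting from a point $\mb x(0)$ that satisfies the constraint.

\begin{ass}[Costs]\label{ass_cost}
Each $f_i$ is differentiable, and there are $0<\nu\le\mu$ such that $\nu(u-v)\le f_i'(u)-f_i'(v)\le\mu(u-v)$ for all $u\ge v$.
\end{ass}

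The quadratic box penalties of~\cite{dp} preserve this assumption. At the unique minimizer $\mb x^*$ all gradients equal a common price $\lambda^*$. We put $g_i=f_i'(x_i)$ and measure the error by
\[
\rho(k)=\max_i|g_i(k)-\lambda^*| .
\]
At feasible points, strong convexity gives $\|\mb x-\mb x^*\|_\infty\le\rho/\nu$ and $F(\mb x)-F(\mb x^*)\le n\rho^2/(2\nu)$.

\subsection{Network Model}

At iteration $k$, agent $i$ hears agent $j$ with weight $W_{ij}(k)\ge0$. The Laplacian is defined by $(L(k)\mb v)_i=\sum_jW_{ij}(k)(v_i-v_j)$.

\begin{ass}[Network]\label{ass_net}
Each graph is weight-balanced: $\sum_jW_{ij}(k)=\sum_jW_{ji}(k)$. The union of any $B$ consecutive graphs is strongly connected. Nonzero weights are at least $\alpha>0$, and $\sum_jW_{ij}(k)\le\Delta$.
\end{ass}

The weight bounds are not stated in~\cite{dp}; they hold whenever the network switches among finitely many weighted graphs. We write $\kappa=\mu/\nu$ and $d=\Delta/\alpha$.

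An \emph{instance} consists of costs, a graph sequence and a feasible start satisfying these assumptions. For $N\ge2$, let $\mc C_N$ be the class of instances with
\[
n,\ B,\ \Delta,\ 1/\alpha,\ \mu,\ 1/\nu\ \le\ N\qquad\text{and}\qquad\rho(0)\le2^N .
\]
Every instance belongs to some $\mc C_N$. No bound on $\lambda^*$ is imposed.

\subsection{Scheduled Laplacian Dynamics}

\begin{defn}[Schedule]
A \emph{schedule} is a sequence of maps $\varphi_k\colon\mathbb R\to\mathbb R$, fixed in advance and common to all agents. It generates the dynamics
\begin{equation}\label{eq_dyn}
\mb x(k+1)=\mb x(k)-L(k)\,\varphi_k\bigl(\nabla F(\mb x(k))\bigr).
\end{equation}
It is \emph{monotone} if every $\varphi_k$ is nondecreasing. It is \emph{single-bit} if $\varphi_k=\tau_k\mathbb I_{A_k}$ with $\tau_k>0$ and $A_k\subseteq\mathbb R$; agent $i$ then broadcasts the bit $s_i=\mathbb I_{A_k}(g_i)$.
\end{defn}

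The algorithm of~\cite{dp} is $\varphi_k=\tau\,\mathrm{sgn}$. Linear convergence means that $\limsup_k\rho(k)^{1/k}<1$. The next proposition shows that the Laplacian form is forced on anonymous memoryless one-bit rules that must stay feasible on all instances.

\begin{prop}[Feasibility forces the Laplacian form]\label{prop_form}
Suppose each agent sends $s_i=q(g_i)$ for a nonconstant $q\colon\mathbb R\to\{0,1\}$. Suppose it then changes $x_i$ by a common function of $g_i$ and of the multiset of pairs $(W_{ij},s_j)$ on its incoming links, measurable in the weights. If $\sum_ix_i$ is preserved for all balanced digraphs of all sizes and all gradients, then the change is $-\tau(L\mb s)_i$ for some real $\tau$.
\end{prop}
\begin{proof}
Every multiset occurs at the center of a symmetric star. Changing the center's gradient without changing its bit affects no other agent, so the update depends on $g_i$ only through $s_i$. On a single symmetric link of weight $v$, equal bits give equal changes, hence zero. With unequal bits, the agent sending $0$ gains some amount $\psi(v)$ and the other loses it. The leaves of a star have these single-link views, so the center changes by $-\sum_j\psi(W_{ij})(s_i-s_j)$, summed over its links. Finally, take $\mb s=(1,0,0)$ and the balanced weights $W_{21}=v+v'$, $W_{12}=v$, $W_{32}=W_{13}=v'$. Preservation of the sum gives $\psi(v+v')=\psi(v)+\psi(v')$. A measurable additive function is linear.
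\end{proof}

\begin{lem}[Elementary properties]\label{lem_basic}
Under a single-bit schedule the following hold.
\begin{enumerate}
\item[(i)] Every iterate is feasible, and $\min_ig_i\le\lambda^*\le\max_ig_i$.
\item[(ii)] An agent sending $1$ cannot move up, and an agent sending $0$ cannot move down. A gradient changes by at most $\mu\Delta\tau_k$ in iteration $k$. If the bits are unanimous, nobody moves.
\item[(iii)] Suppose one pair $(\tau,A)$ is used for $B$ iterations and the bits are initially not unanimous. Then somebody moves, and in the first iteration with a move an agent sending $1$ loses at least $\alpha\tau$.
\end{enumerate}
\end{lem}
\begin{proof}
Balance gives $\mb 1^\top L(k)=0$, hence feasibility. If all $g_i>\lambda^*$, then all $x_i>x_i^*$, which is infeasible; the other side is symmetric. Part~(ii) is immediate from~\eqref{eq_dyn}. In~(iii), the bits stay fixed until the first move, and a link between unequal bits appears within $B$ iterations. Since the sum is preserved, the first move includes a loss. The losing agent sends $1$ and hears a $0$ with weight at least $\alpha$.
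\end{proof}

\section{The Single-Bit Schedules}\label{sec_alg}

We build the schedules from three finite lists of pairs $(\tau,A)$: sweeps, arbiters and stages. In this section and the next, $n,B,\alpha,\Delta,\nu,\mu$ may be any valid bounds. In particular, $n$ may exceed the true number of agents.

\paragraph{Sweep}
For a \emph{width} $\ell>0$, put
\[
h=\frac{\ell}{2n+1},\qquad \tau=\frac{h}{8\mu\Delta}.
\]
A \emph{pass} visits the thresholds $\theta=h,2h,\dots,2nh$ in this order and holds each for a \emph{block} of $B$ iterations with step-size $\tau$. A \emph{sweep} consists of $\lceil2000n^2\kappa d\rceil$ passes. The set used at threshold $\theta$ is specified in each application. A sweep lasts $T=O(Bn^3\kappa d)$ iterations.

For a static graph, let $\lambda_2$ be the smallest nonzero eigenvalue of $(L+L^\top)/2$. A \emph{static sweep} instead has $h=\ell/2$, $\tau=h/(8\mu\Delta)$ and a single block, with $\theta=h$, of $T=\lceil2000n\kappa\Delta/\lambda_2\rceil$ iterations.

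\paragraph{Arbiter}
Let $\eta>0$, and let $\delta$ be a positive integer multiple of $\eta$. Divide $\mathbb R$ into \emph{cells} $[z\eta,(z+1)\eta)$, $z\in\mathbb Z$, and let $\pos g\in[0,\eta)$ be the position of $g$ in its cell. Put $M=\lceil\log_2(4n\kappa)\rceil$, $\gamma=2^{-M}\eta$ and
\[
Q_\delta=[0,\infty)\ \cup\ \{g\in[-\delta,0):\pos g<\gamma\}.
\]
Thus $Q_\delta$ is a half-line with a comb of thin intervals to its left. The \emph{arbiter for $Q_\delta$} consists of $M+1$ sweeps.
\begin{itemize}
\item For $t=0,\dots,M-1$, sweep with width $\ell_t=2^{-t-2}\eta$ and sets
\[\{g<0:\pos g\ge\ell_t+\theta\}.\]
\item Then sweep with width $\gamma$ and sets $Q_\delta\cup\{g:\pos g\ge\eta-\gamma+\theta\}$.
\end{itemize}
Its length $(M+1)T$ does not depend on $\eta$ or $\delta$. Each of its iterations moves a gradient by at most $\eta$.

\paragraph{Stage}
A stage has a \emph{scale} $w>0$ and a \emph{tolerance} $\zeta\in(0,\infty]$. Put $\ell=w/16$, and let $h$ be the spacing of a sweep of width $\ell$. All sets are $32w$-periodic, and we specify them on $[-8w,24w)$. A \emph{plain half-stage} has two parts.
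\begin{enumerate}
\item Run the arbiter for $Q_{4w}$.
\item For each of the $288$ \emph{windows} $[c,c+\ell]\subseteq[5w,23w]$ with $c\in\ell\mathbb Z$, sweep with width $\ell$ and sets
\begin{equation}\label{eq_set}
\bigl([-8w,0)\setminus Q_{4w}\bigr)\ \cup\ [c+\theta,\infty).
\end{equation}
\end{enumerate}
We call the blocks of these $288$ sweeps \emph{main blocks}. A periodic quantizer must switch from $1$ back to $0$ somewhere, and such an edge pushes agents apart. The arbiter in part~1 disables this edge.

A \emph{guarded half-stage} differs in two ways. In~\eqref{eq_set}, the half-line $[c+\theta,\infty)$ is replaced by $c+\theta+Q_{h/8}$. Also, each main block is preceded by the arbiter for $Q_{h/8}$, with its sets intersected with $(-w,w)$ and then translated by $c+\theta$.

A plain or guarded \emph{stage} is a half-stage followed by its translate by $16w$. All its arbiters use one value of $\eta$, chosen so that $h/8$ is an integer multiple of $\eta$ and
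\begin{equation}\label{eq_eta}
\eta\times(\text{number of arbiter iterations in the stage})\ \le\ \zeta_0:=\min\{\zeta,h/32\}.
\end{equation}
Then $4w$ is also a multiple of $\eta$. A plain stage lasts $O(MT)$ iterations and a guarded stage $O(MT^2)$, independently of $w$ and $\zeta$.

\paragraph{The universal schedule}
For each \emph{level} $j\ge1$ put $N_j=2^j$. Let $S_j(w,\zeta)$ be the guarded stage built from ordinary sweeps with
\[
n=B=\Delta=\mu=N_j,\qquad\alpha=\nu=1/N_j .
\]
Here $T=O(N_j^8)$, so $S_j$ lasts $T_j=O(N_j^{16}\log N_j)$ iterations. Its step-sizes are at most $w$. Fix an absolute integer $C_0$, and then an absolute integer $C_1\ge2$, such that for all $j$
\begin{equation}\label{eq_const}
p_j:=C_0N_j^{18}\ge2^jT_j,\qquad
2^{C_1N_j/2}\ge\max\{8N_j^2p_j,\ 512(2N_j+1)\}.
\end{equation}
Define $w_j(m)=2^{C_1N_j-m/p_j}$. Algorithm~\ref{alg} lists the schedule. It has no input, and slots in which no level runs take no time.

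\begin{algorithm}
\For{slot $m=1,2,3,\dots$}{
\For{each level $j$ such that $p_j$ divides $m$, in increasing order}{
run~\eqref{eq_dyn} through the pairs $(\tau,A)$ of $S_j\bigl(w_j(m),2^{-j-m}\bigr)$\;
}}
\caption{Universal Single-Bit Schedule}\label{alg}
\end{algorithm}

\section{Convergence Analysis}\label{sec_conv}

We first show that a sweep leaves the agents unable to span its window (Lemma~\ref{lem_sweep}). Repeated use of this fact gives exact agreement in the arbiter (Lemma~\ref{lem_arb}). A stage then reduces errors at its own scale, and a guarded stage barely disturbs much smaller errors (Lemma~\ref{lem_stage}). The two convergence theorems follow.

\begin{lem}[Sweep]\label{lem_sweep}
Let $y_i=g_i-a_i$ for constant offsets $a_i$. Consider a sweep of width $\ell$ during which, at threshold $\theta$, agent $i$ sends $1$ if $y_i\ge\theta$ and sends $0$ if $y_i<\theta-h/8$. Unless the sweep is static, other iterations may be inserted before its blocks, provided they move each gradient a total distance of at most $h/8$. If $\max_iy_i\le40\ell$ at the start, then at the end
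\[
\max_iy_i<\ell\qquad\text{or}\qquad\min_iy_i>0 .
\]
\end{lem}
\begin{proof}
By Lemma~\ref{lem_basic}(ii), in a block with threshold $\theta$,
\begin{equation}\label{eq_moves}
\begin{gathered}
\text{an upward move ends at }y_i<\theta+h/8,\\
\text{a downward move ends at }y_i\ge\theta-h/4.
\end{gathered}
\end{equation}
All thresholds lie in $[h,\ell-h]$. Steps~1--3 treat the ordinary sweep.

\step{Step 1: Unanimous blocks.}
Suppose the bits are unanimous at the start of some block. Then all $y_i<\ell-h$, or all $y_i\ge7h/8$. By~\eqref{eq_moves} and the bound on inserted moves, all $y_i<\ell-3h/4$ from then on, or all $y_i\ge5h/8$ from then on. It remains to rule out that no block starts unanimously, so assume this.

\step{Step 2: A potential.}
For each threshold $\theta$, let $\xi_{i,\theta}$ be the allocation at which $y_i=\theta+h/2$, and put
\[
\Phi_\theta=\sum_i[x_i-\xi_{i,\theta}]_+,\qquad\Phi=\sum_\theta\Phi_\theta .
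\]
By~\eqref{eq_moves}, a block with threshold at most $\theta$ increases no term of $\Phi_\theta$. A block with threshold at least $\theta+h$ increases no term of $\sum_i[\xi_{i,\theta}-x_i]_+$, which differs from $\Phi_\theta$ by a constant because $\sum_ix_i=b$. So no block increases any $\Phi_\theta$. The initial value of $\Phi$, plus all increases due to inserted iterations, is at most $2n^2\cdot41\ell/\nu$.

\step{Step 3: Decrease in each pass.}
Say that agent $i$ \emph{obstructs} a block with threshold $\theta$ if $y_i\in[\theta-h/8,\theta+5h/8)$ at its start. At the start of a later block $\theta'$ of the same pass, this agent has
\[
y_i<(\theta'-h)+5h/8+h/8<\theta'-h/8
\]
by~\eqref{eq_moves}. Each agent therefore obstructs at most one block per pass, and at least $n$ blocks are unobstructed.

In an unobstructed block, the agent of Lemma~\ref{lem_basic}(iii) has $y_i\ge\theta+5h/8$ before its move and $y_i\ge\theta+h/2$ after it. Hence $\Phi_\theta$ falls by at least $\alpha\tau$. Each pass thus removes at least $n\alpha\tau\ge\ell/(24\mu d)$ from $\Phi$. Since $\Phi\ge0$, there are at most $82\cdot24\,n^2\kappa d<2000n^2\kappa d$ passes, a contradiction.

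\step{Step 4: The static sweep.}
We count firings, as in chip-firing games~\cite{bls}. Let $\mb u$ be the sum of the $T$ bit vectors, so that $\tau L\mb u=\mb x_{\rm start}-\mb x_{\rm end}$. Suppose $y_i\ge\ell$ and $y_j\le0$ at the end. By~\eqref{eq_moves}, agent $i$ always sent $1$ and agent $j$ always sent $0$, so $u_i-u_j=T$. No agent loses more than $40\ell/\nu$, and gains equal losses in total, so $\|\tau L\mb u\|_2\le80n\ell/\nu$. The mean-centered vector $\bar{\mb u}$ satisfies $\lambda_2\|\bar{\mb u}\|_2^2\le\bar{\mb u}^\top L\mb u$. Therefore
\[
T\le\sqrt2\,\|\bar{\mb u}\|_2\le\frac{80\sqrt2\,n\ell}{\nu\tau\lambda_2}=\frac{1280\sqrt2\,n\kappa\Delta}{\lambda_2}<T,
\]
a contradiction.
\end{proof}

\begin{lem}[Arbiter]\label{lem_arb}
If $\max_ig_i-\min_ig_i\le\delta$ at the start of the arbiter for $Q_\delta$, then at its end either all gradients lie in $Q_\delta$ or none does.
\end{lem}
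\begin{proof}
Call agent $i$ negative if $g_i<0$.

\step{Step 1: The first $M$ sweeps.}
A nonnegative agent sends $0$ and stays nonnegative. In sweep $t$, a negative agent stays between its starting point and the positions $(\ell_t,2\ell_t)$ of its cell, by~\eqref{eq_moves}. In particular it stays in its cell. Give it the offset equal to the left end of its cell plus $\ell_t$. Give each nonnegative agent an offset so large that $y_i<0$ throughout the sweep. The bits then obey the rule of Lemma~\ref{lem_sweep}.

Suppose all negative agents start sweep $t$ with $\pos{g_i}<4\ell_t$, as is true for $t=0$. Lemma~\ref{lem_sweep} gives two alternatives. In the first, they all end with $\pos{g_i}<2\ell_t=4\ell_{t+1}$, and the induction continues. In the second, all agents are negative and end with $\ell_t<\pos{g_i}<4\ell_t$. They then all send $1$ in sweeps $t+1,\dots,M-1$ and do not move.

Since $\ell_{M-2}=2\ell_{M-1}=\gamma$, one of the following holds after $M$ sweeps.
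\begin{enumerate}
\item[(a)] Some agent is nonnegative. Then the first alternative always occurred, so every negative agent has $\pos{g_i}<\gamma$. These agents started in $[-\delta,0)$ and kept their cells. Hence all gradients lie in $Q_\delta$.
\item[(b)] All agents are negative with $\pos{g_i}>\gamma$. Then none lies in $Q_\delta$.
\item[(c)] All agents are negative with $\pos{g_i}<2\gamma$.
\end{enumerate}

\step{Step 2: The last sweep.}
If all gradients lie in $Q_\delta$, all agents send $1$ and nobody moves. An agent outside $Q_\delta$ stays between its starting point and the positions $(\eta-\gamma,\eta)$ of its cell, so it stays outside. It remains to treat case~(c) when some agent $j$ is outside $Q_\delta$.

For an agent outside $Q_\delta$, let $a_i$ be the right end of its cell minus $\gamma$. For an agent inside $Q_\delta$, let $a_i$ be the left end of its cell minus $\gamma$. The latter agent starts with $y_i\in[\gamma,2\gamma)$. On the range $0<y_i<2\gamma$ it sends $1$ exactly when $y_i\ge\theta$, so it stays in this range by~\eqref{eq_moves}. Thus Lemma~\ref{lem_sweep} applies with width $\gamma$.

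Suppose that $\min_iy_i>0$ at the end. Then agent $j$ has gained more than
\[
(\eta-3\gamma)/\mu\ \ge\ (4n\kappa-3)\gamma/\mu\ \ge\ (4n-3)\gamma/\nu,
\]
while each other agent has lost less than $2\gamma/\nu$. This contradicts feasibility. Hence $\max_iy_i<\gamma$. Every agent that started in $Q_\delta$ is now in the preceding cell, at a position above $\eta-\gamma$, and so outside $Q_\delta$.
\end{proof}

\begin{lem}[Stage]\label{lem_stage}
Consider a stage of scale $w$ and tolerance $\zeta$.
\begin{enumerate}
\item[(i)] If $\rho\le w$ at the start, then $\rho\le2w$ throughout and $\rho\le w/4$ at the end.
\item[(ii)] If the stage is guarded and $\rho\le h/32=w/(512(2n+1))$ at the start, then each gradient moves by at most $\zeta$ during the stage.
\end{enumerate}
Static sweeps are allowed in plain stages on a static graph.
\end{lem}
\begin{proof}
Consider a half-stage that starts with $\rho\le3w/2$. By translation and periodicity, we may take its sets as specified in Section~\ref{sec_alg} and assume $\lambda^*\in[-6w,26w)$. By~\eqref{eq_eta}, the arbiters move each gradient by at most $\zeta_0$ in total.

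\step{Step 1: The case $\lambda^*\le2w$.}
While $\rho\le2w$, all gradients lie in $[-8w,4w]$ and their spread is at most $4w$. This holds throughout part~1, so Lemma~\ref{lem_arb} makes the agents agree on membership in $Q_{4w}$. On $[-8w,4w]$, the set of every main block is the complement of $Q_{4w}$, and the sets of the inserted arbiters are empty. Hence nobody moves in part~2, and $\rho$ grows by at most $\zeta_0$.

\step{Step 2: The case $\lambda^*>2w$.}
While $\rho\le2w$, all gradients lie in $(0,28w)$. There the main blocks of the window $[c,c+\ell]$ obey the rule of Lemma~\ref{lem_sweep} with $a_i=c$.

Let $c'\in\ell\mathbb Z$. We claim that once $\max_ig_i\le c'$, the bound $\max_ig_i\le c'+\zeta_0$ holds for the rest of the half-stage. Every threshold $c+\theta$ is at distance at least $h$ from $c'$. If it lies above $c'$, all agents send $0$ and nobody moves. If it lies below, upward moves end below $c'$ by~\eqref{eq_moves}. So only arbiters can raise a gradient above $c'$, and the claim follows from~\eqref{eq_eta}. In the same way, once $\min_ig_i\ge c'$, the bound $\min_ig_i\ge c'-\zeta_0$ persists. Taking the nearest grid points that enclose the starting gradients shows that $\rho$ grows by at most $\ell+\zeta_0$. By induction on the iterations, $\rho$ never exceeds $2w$.

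\step{Step 3: Contraction.}
Suppose $\lambda^*\in[6w,22w]$, and let $c$ be the least point of $\ell\mathbb Z$ with $c\ge\lambda^*$. The window $[c,c+\ell]$ is swept. By Lemma~\ref{lem_basic}(i) we cannot have $\min_ig_i>c$, so Lemma~\ref{lem_sweep} gives $\max_ig_i<c+\ell$ after that sweep. Likewise, if $c'$ is the greatest grid point with $c'\le\lambda^*$, the sweep of $[c'-\ell,c']$ ends with $\min_ig_i>c'-\ell$. In both applications $y_i\le2w+2\ell\le40\ell$. By Step~2, the half-stage ends with $\rho\le2\ell+\zeta_0$.

The interval $[6w,22w]$ and its translate by $16w$ cover a full period. So one half-stage contracts in this way, and each increases $\rho$ by at most $\ell+\zeta_0\le w/2$. The stage ends with $\rho\le3\ell+2\zeta_0\le w/4$. This proves~(i).

\step{Step 4: Small errors.}
For~(ii), we show by induction that no main block moves anyone. If this is true so far, then $\rho\le h/32+\zeta_0\le h/16$. The case $\lambda^*\le2w$ is covered by Step~1. Otherwise consider the next main block, with threshold $c+\theta$. If $|\lambda^*-c-\theta|>w/2$, all gradients lie on one side of $[c+\theta-h/8,c+\theta]$, and the bits are unanimous. If $|\lambda^*-c-\theta|\le w/2$, the gradients stay at distance less than $w$ from $c+\theta$ during the preceding arbiter, and their spread is at most $h/8$. Lemma~\ref{lem_arb} again makes the bits unanimous. Only the arbiters move the gradients, and~\eqref{eq_eta} completes the proof.
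\end{proof}

\begin{theorem}[Known parameters]\label{thm_tuned}
Let Assumptions~\ref{ass_cost} and~\ref{ass_net} hold, let $\mb x(0)$ be feasible with $\rho(0)\le R$, and let $0<\varepsilon\le R/2$. Run plain stages at scales $R,R/4,R/16,\dots$, built from the instance bounds. Then $\rho(k)\le\varepsilon$ for all $k\ge K_\varepsilon$, where
\[
K_\varepsilon=O\bigl(Bn^3\kappa d\,\log(n\kappa)\log(R/\varepsilon)\bigr).
\]
On a static graph with known $\lambda_2$, static sweeps give
\[
K_\varepsilon=O\Bigl(\frac{n\kappa\Delta}{\lambda_2}\log(n\kappa)\log(R/\varepsilon)\Bigr).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem_stage}(i) and induction, $\rho\le2\cdot4^{-t}R$ throughout the stage of scale $4^{-t}R$. Each stage lasts $O(MT)$ iterations.
\end{proof}

\begin{theorem}[Universal linear convergence]\label{thm_univ}
There is an absolute constant $C$ with the following property. For every $N\ge2$ and every instance in $\mc C_N$, the iterates of Algorithm~\ref{alg} are feasible and satisfy
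\[
\rho(k)\ \le\ 2^{\,CN-k/(CN^{18})}\qquad\text{for all }k\ge0 .
\]
\end{theorem}
\begin{proof}
Choose $j$ with $N\le N_j<2N$. Lemma~\ref{lem_stage} applies to every level $j'\ge j$, whereas lower levels may use invalid bounds. The definition of the scales gives
\begin{equation}\label{eq_sep}
w_{j_1}(m)\le2^{-C_1N_{j_2}/2}\,w_{j_2}(m)\qquad\text{for }j_1<j_2,\ m\ge0 .
\end{equation}
We prove by induction that
\begin{equation}\label{eq_inv}
\rho\le\tfrac38w_j(m)\quad\text{at the end of every slot $m$ divisible by $p_j$}.
\end{equation}
For $m=0$ this follows from $\rho(0)\le2^{N_j}$. Assume it for $m$, and put $m'=m+p_j$, so that $w_j(m')=w_j(m)/2$.

\step{Step 1: Lower levels take small steps.}
Since $p_j$ divides $p_{j'}$ for $j'>j$, only levels $j'<j$ run between the end of slot $m$ and the level-$j$ stage of slot $m'$. An iteration with step-size $\tau$ moves a gradient by at most $N_j^2\tau$. These levels therefore move each gradient by at most
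\[
N_j^2\sum_{j'<j}T_{j'}\sum_{t\ge1}w_{j'}(m+tp_{j'})
=N_j^2\sum_{j'<j}T_{j'}w_{j'}(m)\le\frac{w_j(m)}8 .
\]
The inequality uses $\sum_{j'<j}T_{j'}\le p_j$, \eqref{eq_sep} and~\eqref{eq_const}.

\step{Step 2: Level $j$ contracts.}
Its stage in slot $m'$ thus starts with $\rho\le w_j(m)/2=w_j(m')$. By Lemma~\ref{lem_stage}(i), it keeps $\rho\le w_j(m)$ and ends with $\rho\le w_j(m')/4$.

\step{Step 3: Higher levels are guarded.}
The tolerances of the remaining stages of slot $m'$ sum to at most $2^{-m'}\le w_j(m')/8$. Inductively, each such stage, of level $j'>j$, starts with
\[
\rho\le w_j(m')\le\frac{w_{j'}(m')}{512(2N_{j'}+1)},
\]
by~\eqref{eq_sep} and~\eqref{eq_const}. By Lemma~\ref{lem_stage}(ii), it moves each gradient by at most its tolerance. This proves~\eqref{eq_inv} for $m'$.

\step{Step 4: From slots to iterations.}
Steps~1--3 show that $\rho\le w_j(m)$ throughout slots $m+1,\dots,m'$. Hence $\rho\le2w_j(t)$ throughout any slot $t\ge1$. By~\eqref{eq_const}, slots $1,\dots,t$ contain at most $\sum_{j'}tT_{j'}/p_{j'}\le t$ iterations. So for $k\ge1$ the iterate $\mb x(k)$ is produced in a slot $t\ge k$, and
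\[
\rho(k)\le2w_j(k)=2^{\,1+C_1N_j-k/(C_0N_j^{18})}.
\]
This also holds for $k=0$. Since $N_j<2N$, the bound follows. Feasibility is Lemma~\ref{lem_basic}(i).
\end{proof}

\begin{rem}[Role of the guard]
The scale of a higher level is eventually exponentially larger than the current error. Without the guard, such a level could undo the progress made so far whenever one of its thresholds fell among the gradients. The arbiter prevents this for every value of $\lambda^*$. Its length does not depend on the tolerance, so the rate remains linear.
\end{rem}

\section{Lower Bounds}\label{sec_lower}

All bounds in this section use two agents with
\begin{equation}\label{eq_two}
f_1(x)=f_2(x)=\tfrac12x^2+\lambda x,\qquad b=0,\qquad\mb x(0)=(r_0,-r_0).
\end{equation}
They are joined at every iteration by a symmetric link of weight $W(k)$. Here $\lambda^*=\lambda$ and $\rho(k)=|x_1(k)|$.

\subsection{No Monotone Schedule Is Universal}

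Linear convergence needs a gain bounded away from zero at exponentially small scales. For a monotone map, these small-scale gains cannot cancel, so they add up to a gain at all larger scales. A heavier link then makes the dynamics unstable.

\begin{theorem}[Monotone barrier]\label{thm_mono}
For every monotone schedule, at least one of the following holds for~\eqref{eq_two} with $r_0=1$.
\begin{enumerate}
\item[(a)] For almost every $\lambda\in[0,1]$, some weight sequence in $\{1,3\}$ gives $\limsup_k\rho(k)^{1/k}\ge1$.
\item[(b)] For some $\lambda\in[0,1]$ and some finite $\Delta>1$, some weight sequence in $\{1,\Delta\}$ gives $\rho(k)>1$ infinitely often.
\end{enumerate}
In particular, no monotone schedule converges linearly on all instances.
\end{theorem}
\begin{proof}
For $r>0$ define the gain
\[
G_k(\lambda,r)=\frac{\varphi_k(\lambda+r)-\varphi_k(\lambda-r)}{r}\ \ge0 .
\]
Then $\rho(k+1)=\rho(k)\,|1-W(k)G|$ with $G=G_k(\lambda,\rho(k))$. The \emph{greedy} sequence in $\{1,\Delta\}$ picks the weight that maximizes this factor. It gives
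\begin{equation}\label{eq_greedy}
\frac{\rho(k+1)}{\rho(k)}\ \ge\ \max\{1-G,\ \Delta G-1\}\ \ge\ \frac{\Delta-1}{\Delta+1}.
\end{equation}

\step{Step 1: Gain at small scales.}
Let $r_k(\lambda)>0$ be the error under the greedy sequence in $\{1,3\}$. It is a Borel function of $\lambda$. Suppose~(a) fails. Then there are $D,\beta>0$ and a Borel set $\Lambda\subseteq[0,1]$ of positive measure on which $r_k(\lambda)\le\bar r_k:=De^{-\beta k}$ for all $k$. Put
\[
\omega=1-e^{-\beta/2},\qquad E_k=\{\lambda\in\Lambda:G_k(\lambda,r_k(\lambda))\ge\omega\}.
\]
If $\lambda\in\Lambda$ lies in exactly $m$ of the sets $E_0,\dots,E_{K-1}$, then~\eqref{eq_greedy} gives $r_K(\lambda)\ge2^{-m}e^{-\beta K/2}$. Hence $m\ln2\ge\beta K/2-\ln D$, and so $m\ge\beta K/2$ for all large $K$, uniformly in $\lambda$. With $\sigma=\beta|\Lambda|/4$, integration gives
\begin{equation}\label{eq_density}
\sum_{k<K}|E_k|\ge2\sigma K\qquad\text{for all large }K .
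\end{equation}

\step{Step 2: Gain at all larger scales.}
We use the covering fact behind the one-dimensional Hardy--Littlewood inequality. Any cover of a compact set by bounded open intervals contains two finite families, each of pairwise disjoint intervals, that together cover the set. To see this, order a minimal finite subcover by left endpoints and take alternate intervals.

Put $\omega'=\sigma\omega/16$. Call $I=(\lambda-r/2,\lambda+r/2)$ \emph{weak at time $k$} if
\[
\lambda\in[0,1],\qquad2\bar r_k\le r\le1,\qquad G_k(\lambda,r)<\omega' .
\]
Each $u\in E_k\cap I$ is the center of an open interval $J$ of radius $r_k(u)\le r/2$. Its endpoints lie in $[\lambda-r,\lambda+r]$, and $\varphi_k$ increases between them by at least $\omega|J|/2$. By monotonicity, the increments over pairwise disjoint such intervals sum to at most $rG_k(\lambda,r)<\omega'|I|$. Applying the covering fact to compact subsets of $E_k\cap I$ gives
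\[
|E_k\cap I|\le\frac{4\omega'}{\omega}|I|=\frac\sigma4|I| .
\]

Let $U_k\subseteq[-\frac12,\frac32]$ be the union of the intervals that are weak at time $k$. It is open. A second application of the covering fact gives $|E_k\cap U_k|\le2\cdot2\cdot\sigma/4=\sigma$. By~\eqref{eq_density}, $\sum_{k<K}|E_k\setminus U_k|\ge\sigma K$ for large $K$. The reverse Fatou lemma then yields a $\lambda\in[0,1]$ such that $\mc K=\{k:\lambda\in E_k\setminus U_k\}$ has upper density at least $\sigma$. By the definition of $U_k$,
\begin{equation}\label{eq_all}
G_k(\lambda,r)\ge\omega'\qquad\text{for }k\in\mc K\text{ and }2\bar r_k\le r\le1 .
\end{equation}

\step{Step 3: Instability.}
Fix this $\lambda$, and choose $\Delta>1$ so large that
\[
\Delta\omega'\ge3,\qquad\chi:=\ln\frac{\Delta+1}{\Delta-1}<\min\{\beta,\sigma\ln2\}.
\]
Under the greedy sequence in $\{1,\Delta\}$, \eqref{eq_greedy} gives $\rho(k)\ge e^{-\chi k}\ge2\bar r_k$ for large $k$. Suppose $\rho(k)\le1$ for all large $k$. By~\eqref{eq_greedy} and~\eqref{eq_all}, the error at least doubles at every large $k\in\mc K$. Therefore
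\[
\limsup_{K\to\infty}\frac{\ln\rho(K)}K\ \ge\ \sigma\ln2-\chi\ >0,
\]
a contradiction. Hence~(b) holds.
\end{proof}

\subsection{Limits of Single-Bit Schedules}

\begin{prop}[Counting bounds]\label{prop_bits}
Fix a single-bit schedule, and consider~\eqref{eq_two} with $W(k)\equiv1$. Let $J_k\le\infty$ be the total number of boundary points of $A_0,\dots,A_{k-1}$ in $[0,1]$.
\begin{enumerate}
\item[(i)] For every $k$, some instance with initial gradients in $[0,1]$ has
\[
\rho(k)\ge\max\Bigl\{2^{-k-1},\ \frac1{4(J_k+1)}\Bigr\}.
\]
\item[(ii)] For almost every $r_0$ and every $\lambda$, $\liminf_k\rho(k)^{1/k}\ge1/3$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) If the two initial gradients belong to the same sets among $A_0,\dots,A_{k-1}$, the agents do not move, and $\rho(k)$ is half the distance between these gradients. Two of the $2^k+1$ multiples of $2^{-k}$ in $[0,1]$ have this property. So do any two points of an open interval free of boundary points, and there is such an interval of length at least $1/(J_k+1)$.

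(ii) The displacement $x_1(k)-r_0$ is one of at most $3^k$ fixed numbers $\sum_{t<k}c_t\tau_t$ with $c_t\in\{-1,0,1\}$. So the values of $r_0$ for which $\rho(k)<3^{-k}k^{-2}$ is possible lie in a set of measure at most $2k^{-2}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{rem}[Consequences]
Part~(i) shows that the order $\log(1/\varepsilon)$ in Theorems~\ref{thm_tuned} and~\ref{thm_univ} is optimal among single-bit schedules. Part~(ii) rules out superlinear convergence even on typical instances of the form~\eqref{eq_two}. If every $A_k$ is a half-line, then $J_k\le k$, so $\Omega(1/\varepsilon)$ iterations are needed. A linear rate that is uniform over these instances forces $J_k$ to grow exponentially, so increasingly fine quantizers are unavoidable.
\end{rem}

\section{Conclusions and Future Work}\label{sec_conc}

For smooth strongly convex costs on $B$-connected balanced digraphs with bounded weights, the single-bit Laplacian update of~\cite{dp} converges linearly to the exact optimizer under one fixed schedule. The agents need only their allocations and a common iteration counter. No monotone schedule achieves this, however many bits it sends.

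The universal schedule is a theoretical construction. Its constants are large, the exponent $18$ has not been optimized, its step-sizes are unbounded, and the bound on its transient error is exponential in $N$. The guard relies on exact comparisons, and the analysis does not cover noise or delays. It remains open how small the exponent can be made, and whether a universal schedule must be slower than a tuned one by a polynomial factor.

\end{document}
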